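# Bandits with Habituation, Recovery and a Knapsack: The Recovery Rate Sets the Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interventions weaken with use, recover with rest, and consume a random amount of a limited resource. Bandits with reducing or gaining unknown efficacy and knapsack constraints (ROGUEwK) describe this situation. In the regret bound stated for that model, the speed of recovery affects only constants. We ask whether it affects the rate itself. We consider $m$ arms whose states contract by a factor $\lambda$, and one resource whose unknown consumption law is shared by the arms that use it. Let

$$\gamma=\frac12-\frac{1}{4\,(m^{1/\ln(1/\lambda)}-1)}.$$

We give an algorithm that rounds its spending rate toward the simplest nearby fraction. Its regret against the dynamic oracle is at most $T^{\gamma+o(1)}$ if $\gamma\ge0$, and $O(\log\log T)$ if $\gamma<0$. It therefore improves on $\sqrt T$ by a power of $T$ for every $\lambda<1$, without a non-degeneracy condition. For two arms we prove a matching lower bound on the exponent, so the minimax regret becomes polynomial exactly when $\lambda$ exceeds $2^{-1/\ln(3/2)}\approx0.181$.

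## I. INTRODUCTION

In a multi-armed bandit, a decision maker repeatedly selects one of finitely many actions while learning their effects. Applications such as mobile health add two complications. A message that is sent often loses its effect until the recipient has had a break, and every message draws on a budget. The decision maker must determine how many messages are affordable and how to space them.

Mintz et al. [1] modeled the first complication with ROGUE bandits, in which each arm has a state driven by its own pulls. Badanidiyuru et al. [2] modeled the second with bandits with knapsacks. He and Mintz [3] combined the two in the ROGUEwK problem and stated a dynamic regret bound of order $\sqrt T\log T$ for contracting dynamics. When each arm has its own unknown consumption law, order $\sqrt T$ is unavoidable even without dynamics [2]. That rate therefore does not reveal what habituation costs.

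Faster rates are known in online resource allocation. With finitely many request types and no state, regret can be bounded [4], [5]. With a continuum of types, exponents between $0$ and $1/2$ occur, governed by an assumed regularity of the type distribution [6], [7]. With a finite controlled state, Chen [8] obtains bounded regret under uniqueness, irreducibility and non-degeneracy conditions, and order $\sqrt T$ against a fluid benchmark under degeneracy. A ROGUE arm generally has infinitely many reachable states, and we impose none of these conditions.

In this paper we isolate the cost of habituation. We take one resource and let all arms that use it share a consumption law. Without dynamics this problem has bounded regret: play the best arm until the budget is nearly spent, and then the best free arm. With dynamics, put

$$D=\frac{\ln m}{\ln(1/\lambda)},\qquad \kappa^*=\frac1{e^D-1},\qquad \gamma=\frac12-\frac{\kappa^*}4. \tag{1}$$

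We show that, between consecutive fractions of denominator at most $Q$, the shadow price of the pulling rate varies by at most $Q^{-\kappa^*+o(1)}$. This gives the regret exponent $\max\{\gamma,0\}$. For two arms, both exponents are sharp.

Several ingredients come from earlier work. Moving the spending rate onto a nearby corner of the value function is the principle of conservativeness with respect to gaps [6]. Our loss accounting follows [4], and our re-solving schedule is of the kind used in [5], [8]. The long-run value is a beta function in the sense of constrained ergodic optimization [9]. Bochi [10] discusses examples in which curvature is concentrated at periodic orbits, and Bressaud and Quas [11] use entropy to approximate optimal orbits by periodic ones. The expression $1/(e^D-1)$ is the optimal delay in harmonic broadcasting [12]. Our entropy count adapts the converse arguments of [12]–[14], and our hard instance uses an equal-bandwidth broadcast schedule as in [15]. Our contribution is to show that this coding limit governs shadow prices, and through them regret.

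Section II states the model. Section III proves the bound on prices and presents the algorithm. Section IV bounds its regret, Section V proves the lower bound, and Section VI concludes.

## II. PROBLEM STATEMENT

There is a set $\mathcal A$ of $m\ge2$ arms and a known horizon $T$. Arm $a$ has a state $x_{a,t}$ in a compact convex subset $\mathcal X$ of a Euclidean space. If $a_t$ is the arm pulled in round $t$, then

$$x_{a,t+1}=h_a(x_{a,t},\mathbb 1[a_t=a]).$$

The reward $r_t$ has mean $g_{a_t}(x_{a_t,t})$, conditionally on the past and on all consumption variables. As in [3], the functions $h_a$ and $g_a$ are known, while the initial states and the consumption law are unknown. Consumption is observed after each pull.

Let $\tau$ be the first round in which total consumption exceeds the budget $B$, or $T+1$ if there is none. The regret of a policy $\Pi$ is

$$\operatorname{Reg}(\Pi,T)=\mathrm{OPT}(T)-\mathbb E\sum_{t<\tau}r_t,$$

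where $\mathrm{OPT}(T)$ is the optimal expected reward among policies that know the initial states and all distributions.

### A. Technical Assumptions

**Assumption 1.** Each map $h_a(\cdot,u):\mathcal X\to\mathcal X$ is $\lambda$-Lipschitz, where $0<\lambda<1$. Each $g_a:\mathcal X\to[0,1]$ is $L$-Lipschitz.

We omit the bijectivity required in [3], since a compact set that a contraction maps onto itself is a single point. No result of [3] is used below.

**Assumption 2.** There is one resource. Each arm is known to be *free* ($w_a=0$) or *costly* ($w_a=1$), and both kinds exist. Free pulls consume nothing. The $k$th costly pull consumes $\xi_k$, where the $\xi_k$ are i.i.d. in $[c_0,1]$ with unknown mean $\mu$, and $c_0>0$ is known.

This describes several interventions delivered through one channel, together with the option to rest.

**Assumption 3.** $B=bT$ for a fixed $b>0$.

This is the scaling of [3]. Write $\ell=\ln(1/\lambda)$ and $U=1+L\operatorname{diam}(\mathcal X)/(1-\lambda)$. Positive constants $C,c$ may change between lines. They depend only on $m,\lambda,U,c_0,b$ and the exponents fixed in each statement.

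### B. Preliminaries: Concentration and Relative Values

**Lemma 1** (Hoeffding [16]). *If $Z_1,\dots,Z_n$ are i.i.d. in $[0,1]$ with mean $\mu$, then for $\zeta>0$,*

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}(Z_i-\mu)\Big|\ge n\zeta\Big)\le2e^{-2n\zeta^2}.$$

Give $\mathcal X^m$ the maximum metric, and let $F_a$ be the update of the joint state when $a$ is pulled. It is a $\lambda$-contraction. A *word* is a finite sequence of arms, and it *earns* the sum of its mean rewards. Changing the starting state changes this sum by at most $U$.

The next statement is a standard form of Mañé's lemma; see [10].

**Lemma 2.** *For each $\theta\in\mathbb R$ there are a number $\beta(\theta)$ and an $L/(1-\lambda)$-Lipschitz function $u_\theta:\mathcal X^m\to[0,U]$ such that*

$$u_\theta(\mathbf x)+\beta(\theta)=\max_a\{g_a(x_a)-\theta w_a+u_\theta(F_a\mathbf x)\}. \tag{2}$$

*The function $\beta$ is convex, nonincreasing and 1-Lipschitz, with $\beta(0)\le1$. It is constant on $[\Theta,\infty)$, where $\Theta=U+2$.*

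*Proof.* The discounted optimal value for the rewards $g_a-\theta w_a$ is a supremum of $L/(1-\lambda)$-Lipschitz functions. Subtract its minimum and let the discount factor tend to 1. The Arzelà–Ascoli theorem gives (2).

Call a path *$\theta$-greedy* if it attains the maximum in (2) at every step. Summing (2), a word of length $n$ with $k$ costly pulls earns

$$\text{at most } n\beta(\theta)+\theta k+U,\quad\text{and at least } n\beta(\theta)+\theta k-U\text{ if it is }\theta\text{-greedy}. \tag{3}$$

Thus $\beta(\theta)$ is the limit of $n^{-1}\max(\text{earnings}-\theta k)$, which gives the first four properties. A $\Theta$-greedy path uses only free arms, because $1-\Theta+U<0$. Hence $\beta(\theta)\ge\beta(\Theta)$ for all $\theta$, which gives the last property. ∎

## III. THE SIMPLEST FRACTION ALGORITHM

### A. Relation of Finite-Horizon and Long-Run Problems

For $\rho\in\mathbb R$ define

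$$V(\rho)=\min_{0\le\theta\le\Theta}\{\beta(\theta)+\theta\rho\}.$$

This function is concave, nondecreasing and $\Theta$-Lipschitz. We call a minimizer a *price at $\rho$*. Every price is a supergradient of $V$.

Let $\rho^\circ=-\beta'_+(0)\in[0,1]$. Then $V$ is constant on $[\rho^\circ,\infty)$. For $0\le\rho\le\rho^\circ$, convexity shows that a price minimizes $\beta(\theta)+\theta\rho$ over all real $\theta$.

We will repeatedly compare two values of $\theta$. Suppose $\beta(\theta^*)+\theta^*\rho\le\beta(\theta)+\theta\rho$, and put $v=u_{\theta^*}-u_\theta$. Along a $\theta$-greedy path, (2) gives an equality for $\theta$ and an inequality for $\theta^*$. Subtracting them yields

$$(\theta-\theta^*)(w_{a_t}-\rho)+v(\mathbf x_{t+1})-v(\mathbf x_t)\le0. \tag{4}$$

Since $v$ is bounded, the frequency of costly pulls on this path has lower limit at least $\rho$ if $\theta<\theta^*$. It has upper limit at most $\rho$ if $\theta>\theta^*$.

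**Proposition 1.** *A word of length $n$ with at most $k$ costly pulls earns at most $nV(k/n)+U$. For each integer $0\le k\le\rho^\circ n$, some word $W(n,k)$ of length $n$ with exactly $k$ costly pulls earns at least $nV(k/n)-C$ from every state.*

*Proof.* The first claim follows from (3). For the second, let $\theta^*$ be a price at $k/n$. By (4), a $(\theta^*-1/n)$-greedy path has a segment of length $n$ with at least $k$ costly pulls. A $(\theta^*+1/n)$-greedy path has one with at most $k$.

Join a prefix of the first segment to the complementary suffix of the second. Moving the junction by one place changes the count by at most one, so some junction gives exactly $k$. By (3), a piece of length $n_i$ with $k_i$ costly pulls earns at least $n_i\beta(\theta^*)+\theta^*k_i-2-2U$ from any state. Add the bounds for the two pieces. ∎

The next proposition is the main structural result. A drop in price forces the recent actions to encode a point of the circle, with longer histories giving more digits. An alphabet of $m$ actions can supply these digits only at a limited rate.

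**Proposition 2.** *Fix $0<\kappa<\kappa^*$, and let $Q\ge1$ be an integer. Suppose $[\rho_1,\rho_2]$ contains no fraction of denominator at most $Q$. If $\theta_i$ is a price at $\rho_i$, then*

$$\theta_1-\theta_2\le CQ^{-\kappa}.$$

*Proof.* Put $\omega=(\theta_1-\theta_2)/2\le\Theta$. It suffices to rule out $\omega\ge Q^{-\kappa}$ for large $Q$, so assume this inequality.

Let $p/q<\rho_1\le\rho_2<p'/q'$ be the neighboring reduced fractions of denominator at most $Q$. As Farey neighbors, they differ by $1/(qq')$ and satisfy $q+q'>Q$.

Follow a $\theta$-greedy path for $\theta=\theta_2+\omega$, and set $\phi=(u_{\theta_2}-u_\theta)/\omega$. Applying (4) to $(\theta_2,\rho_2)$ and to $(\theta_1,\rho_1)$ gives

$$w_{a_t}+\phi(\mathbf x_{t+1})-\phi(\mathbf x_t)\le\rho_2,\qquad \liminf_{t\to\infty}\frac1t\sum_{s<t}w_{a_s}\ge\rho_1. \tag{5}$$

Taking $\phi=(u_{\theta_1}-u_\theta)/\omega$ instead gives (5) with $(w,\rho_1,\rho_2)$ replaced by $(-w,-\rho_2,-\rho_1)$. The only further property of $w$ that we use is integrality. We may therefore assume $q\le q'$, so that $q'>Q/2$.

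*Step 1: a code for the circle.* Define

$$\Psi_t=\sum_{s<t}w_{a_s}+\phi(\mathbf x_t)-tp/q.$$

By (5), $\Psi_t\to\infty$ and $\Psi_{t+1}-\Psi_t\le1/(qq')$. Fix an integer $K>\Psi_1$, and let $R=\lceil\ln^2Q\rceil$.

For $y\in[0,1)$, let $t_0$ be the last time at which $\Psi_t<K+y$. Let $t_1$ be the multiple of $q$ in $(t_0,t_0+q]$. For $1\le i\le R$,

$$0\le\Psi_{t_1+i}-K-y\le\frac{q+R}{qq'}\le\frac{2(R+1)}Q,$$

and $\Psi_{t_1+i}\equiv\phi(\mathbf x_{t_1+i})-ip/q\pmod1$. Define a word $A(y)$ of length $R$ by $A_i(y)=a_{t_1+i-1}$.

Suppose $A(y)$ and $A(y')$ agree in $H$ consecutive positions. At the end of these positions the two states are within $\lambda^H\operatorname{diam}(\mathcal X)$, so their values of $\phi$ differ by at most $2U\lambda^H/\omega$. Therefore

$$\operatorname{dist}(y-y',\mathbb Z)\le2UQ^\kappa\lambda^H+2(R+1)/Q. \tag{6}$$

*Step 2: an entropy count.* Since $\kappa<\kappa^*$, we can fix an integer $M\ge4$ with

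$$\frac{\ln(M/3)}{\ln M}\,\ln(1+1/\kappa)>D. \tag{7}$$

Let $J$ be the largest integer with $M^J\le Q/(4R+4)$. For $0\le j\le J$, let $H_j$ be the least integer with $4UQ^\kappa\lambda^{H_j}\le M^{-j}$. As $Q\to\infty$,

$$J\ln M\sim\ln Q,\qquad H_j=\frac{\kappa\ln Q+j\ln M}{\ell}+O(1),\qquad H_J/R\to0. \tag{8}$$

Let $Y$ be uniform on the multiples of $M^{-J}$ in $[0,1)$. Put $Y_j=\lfloor M^jY\rfloor$ and $A=A(Y)$. With indices read modulo $R$ and $\mathsf H$ denoting entropy, define

$$S_j(H)=\frac1R\sum_{i=1}^R\mathsf H(A_{i+1},\dots,A_{i+H}\mid Y_j).$$

Submodularity of entropy, applied to adjacent windows, gives $S_j(H+1)+S_j(H-1)\le2S_j(H)$ for $1\le H<R$. Since $S_j(0)=0$, the ratio $S_j(H)/H$ is nonincreasing. This is the sliding-window inequality of [14].

The difference $S_{j-1}(H_j)-S_j(H_j)$ is the average mutual information between a window of length $H_j$ and $Y_j$, given $Y_{j-1}$. By (6), a window that does not wrap around leaves at most three possible values of $Y_j$. Since $\mathsf H(Y_j\mid Y_{j-1})=\ln M$, each such window contributes at least $\ln(M/3)$. The other windows contribute nonnegative amounts. Thus

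$$\frac{S_j(H_j)}{H_j}\le\frac{S_{j-1}(H_{j-1})}{H_{j-1}}-\Big(1-\frac{H_J}R\Big)\frac{\ln(M/3)}{H_j}.$$

Summing over $j$ and using $S_0(H_0)/H_0\le\ln m$ gives

$$\Big(1-\frac{H_J}R\Big)\ln(M/3)\sum_{j=1}^J\frac1{H_j}\le\ln m.$$

By (8), the sum tends to $(\ell/\ln M)\ln(1+1/\kappa)$. This contradicts (7) for large $Q$. ∎

In particular, $V$ is differentiable at every irrational point, and its slope drops by $O(q^{-\kappa})$ at a reduced fraction $p/q$.

### B. Algorithm Details

The algorithm plays in blocks, which first grow and then shrink. Before each block it estimates the affordable rate of costly pulls. It then moves this rate toward the simplest nearby fraction, which by Proposition 2 is the only nearby point where the price can change much.

**Algorithm 1** (parameters: $0<\eta\le1/8$ and a sufficiently large constant integer $s_0$)

1. If $\rho^\circ\le b$, play $W(T,\lfloor\rho^\circ T\rfloor)$ and stop.
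2. Otherwise, pull a costly arm $s_0$ times. In this and all later steps, apply a *safeguard*: replace a costly pull by a free one whenever the remaining budget is below 1.
3. Let $s$ be the elapsed time, $t=T-s$, $B'$ the remaining budget, and $\hat\mu$ the average consumption per costly pull so far. While $t>s_0$, play a block as follows and update these quantities.
   - If $s<\lceil bT/4\rceil$, set $z=s$ and $n=\min\{\lceil s^{1+\eta}\rceil,\lceil bT/4\rceil-s\}$. Otherwise set $z=t$ and $n=t-\lceil t^{1-\eta}\rceil$.
   - Set $\hat\rho=\min\{1,B'/(\hat\mu t)\}$, $\delta=z^{-1/2+\eta}$ and $\delta'=2\delta t/(t-n)$.
   - Let $\rho^*$ be a fraction of least denominator in $[\hat\rho-\delta',\hat\rho+\delta']$.
   - Let $\bar\rho$ be the point of $I=[\hat\rho-\delta,\hat\rho+\delta]\cap[0,1]$ nearest to $\rho^*$.
   - Play $W(n,\lfloor n\min\{\bar\rho,\rho^\circ\}\rfloor)$.
4. Play a free arm in the remaining rounds.

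**Remark 1.** The number $\rho^\circ$ and the words $W(n,k)$ depend only on the known functions. The algorithm does not estimate the initial states. We make no claim about its running time.

## IV. REGRET ANALYSIS

If $\rho^\circ\le b$, the word in step 1 is affordable and Proposition 1 gives regret at most $C$. We therefore assume $b<\rho^\circ\le1$ and that $T$ exceeds a large constant. The block lengths are deterministic, and every block in step 3 satisfies

$$s_0\le z\le t,\qquad n\le2z^{1+\eta},\qquad \delta'\le4z^{-1/2+2\eta}<1/2. \tag{9}$$

At the start of a block, let $\Sigma_j$ be the sum of the next $j$ consumption variables. The safeguard permits exactly

$$N=\min\{j\ge0:\Sigma_j>B'-1\}$$

further costly pulls. Put $\rho=\min\{1,N/t\}$. We first show that the algorithm locates this hindsight rate.

**Proposition 3.** *In each block of step 3, $\mathbb P(\rho\notin I)\le Cz^{-2}$.*

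*Proof.* While $s<\lceil bT/4\rceil$, the safeguard is inactive and $B'\ge3bT/4$. Hence $\hat\rho\ge3b/4$ and, for large $s_0$, $\bar\rho\ge b/2$. Each such block makes at least $bn/2-1$ costly pulls, and each except the last at least doubles $s$. At a block boundary $s\le\lceil bT/4\rceil$, there have thus been at least $bs/2-\log_2s-1\ge bs/4$ costly pulls. So every block, early or late, starts with at least $b^2z/16$ observations.

Let $\zeta=z^{-1/2+\eta/2}$. Lemma 1 and a union bound over sample sizes give $|\hat\mu-\mu|\le\zeta$, except with probability $Cz\exp(-b^2z^\eta/8)$. The unused consumption variables are i.i.d. given the past. Hence $|\Sigma_j-j\mu|\le t\zeta$ for all $j\le t$, except with probability $2\exp(-2z^\eta)$.

Suppose both events hold, and let $j=\min\{N,t\}$. Then $\Sigma_j\le B'$, and $\Sigma_j>B'-1$ if $j<t$. It follows that

$$\big|\rho-\min\{1,B'/(\mu t)\}\big|\le(\zeta+1/t)/c_0.$$

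The function $\mu\mapsto\min\{1,B'/(\mu t)\}$ is $1/c_0$-Lipschitz on $[c_0,1]$. Therefore $|\rho-\hat\rho|\le3\zeta/c_0\le\delta$ when $s_0$ is large. ∎

Next define the potential

$$\Phi=\min_{0\le\theta\le\Theta}\{t\beta(\theta)+\theta N\}.$$

It equals $tV(\rho)$ when $t>0$ and vanishes when $t=0$. The *loss* of a block is the decrease in $\Phi$ minus the block's earnings. Since $\beta\le1$ on $[0,\Theta]$, any $n$ consecutive rounds have loss at most $(1+\Theta)n$.

**Proposition 4.** *For $0<\kappa<\kappa^*$, the expected loss of a block in step 3 is at most*

$$C+Cz^{1/2-\kappa/4+(2+\kappa)\eta}.$$

*Proof.* By Proposition 3 and (9), the event $\rho\notin I$ contributes at most $C$. Suppose $\rho\in I$, and define $\rho'$ by

$$t\rho=n\bar\rho+(t-n)\rho'.$$

Then $|\rho'-\hat\rho|\le\delta+2\delta n/(t-n)\le\delta'$.

The point $\rho^*$ is not strictly between $\bar\rho$ and $\rho'$. Indeed, if $\rho^*\in I$, then $\bar\rho=\rho^*$. If $\rho^*>\max I$, then $\rho'\le\rho\le\bar\rho<\rho^*$. The remaining case is symmetric.

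Let $Q\ge1$ be the largest integer with $Q^2<1/(2\delta')$. Distinct fractions of denominator at most $Q$ differ by more than $2\delta'$. So $[\hat\rho-\delta',\hat\rho+\delta']$ contains at most one of them, and if it contains one, that one is $\rho^*$. Thus none lies strictly between $\bar\rho$ and $\rho'$.

In particular $\rho'\ge0$, since otherwise $\rho'<0<\bar\rho$. Hence $n\bar\rho\le t\rho\le N$, and the safeguard does not alter the block. The block earns at least $nV(\bar\rho)-C$ by Proposition 1, and it leaves potential at least $(t-n)V(\rho')$. Its loss is at most

$$C+tV(\rho)-nV(\bar\rho)-(t-n)V(\rho').$$

If $\rho=\bar\rho$, this equals $C$. Otherwise it equals $C+n(\rho-\bar\rho)(\sigma-\sigma')$, where $\sigma$ is the chord slope of $V$ between $\bar\rho$ and $\rho$, and $\sigma'$ is that between $\rho$ and $\rho'$. Both slopes are averages of prices at points strictly between $\bar\rho$ and $\rho'$. Proposition 2 gives

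$$|\sigma-\sigma'|\le CQ^{-\kappa}\le C(\delta')^{\kappa/2}.$$

Now use $|\rho-\bar\rho|\le2\delta$ and (9). ∎

Summing these losses gives the regret bound.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. For suitable $\eta$ and $s_0$ and all $T\ge3$, Algorithm 1 satisfies*

$$\operatorname{Reg}(\Pi,T)\le\begin{cases}C\ln\ln T,&\gamma<0,\\ CT^{\gamma+\varepsilon},&\gamma\ge0.\end{cases}$$

*Proof.* Let $N_0$ and $\Phi_0$ be the initial values of $N$ and $\Phi$. After $N_0$ costly pulls, less than one unit of budget remains. So any policy makes at most $N_0+1/c_0$ costly pulls before $\tau$. Padding its actions with free pulls and applying Proposition 1 gives $\mathrm{OPT}(T)\le\mathbb E\Phi_0+C$. The regret is therefore at most $C$ plus the sum of the expected losses.

Steps 2 and 4 lose at most $C$. In step 3, each early block except the last multiplies $\ln s$ by at least $1+\eta$. Each late block multiplies $\ln t$ by at most $1-\eta/2$. Hence there are $O(\ln\ln T)$ blocks.

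If $\gamma<0$, choose $\kappa\in(2,\kappa^*)$ and $\eta$ so that the exponent in Proposition 4 is negative. Otherwise, choose $\kappa<\kappa^*$ and $\eta$ so that it is at most $\gamma+\varepsilon/2$. ∎

**Remark 2.** Since $\gamma<1/2$, this improves polynomially on the rate stated in [3] throughout the class considered here. The proof also applies against an oracle that sees the whole consumption sequence in advance.

## V. A MATCHING LOWER BOUND

Let $m=2$, with arm 0 free and arm 1 costly. We use affine dynamics, as in the experiments of [3]. Choose $d$ with $\lambda^d<1/2$; a scalar state suffices when $\lambda<1/2$. Let $S$ cyclically permute the coordinates of $\mathbb R^d$, and let $\mathbf e$ be the first basis vector. On the ball $\mathcal X$ of radius $1/(1-\lambda)$ about the origin, set

$$F_a(x)=\lambda Sx+a\mathbf e,\qquad h_1(\cdot,u)=F_u,\qquad h_0(\cdot,u)=F_{1-u}.$$

When the two arms start at the same point, they share a state $x$ that is updated by $F_{a_t}$.

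An infinite history $(\dots,a_{-2},a_{-1})$ produces the state $\sum_{i\ge0}\lambda^ia_{-1-i}S^i\mathbf e$. Suppose the longest common suffix of two histories has length $H$. Inspecting the coordinate along $S^H\mathbf e$ shows that their states satisfy

$$\|x-x'\|\ge c_\lambda\lambda^H,\qquad c_\lambda=\frac{1-2\lambda^d}{1-\lambda^d}>0. \tag{10}$$

We first construct two periodic schedules that nearly attain the coding limit of Proposition 2.

**Proposition 5.** *Fix $\kappa>\kappa^*$. For each large even $P$ there are periodic binary sequences $O_1,O_2$, with frequencies of ones $\rho_1$ and $\rho_2=\rho_1+\delta$, and a function $\phi:\mathcal X\to\mathbb R$, such that:*

1. *as $P\to\infty$, $\rho_1\to1/2$ and $\ln(1/\delta)/P^2$ tends to a positive constant;*
2. *$|\phi|\le\ln(1/\delta)$, and $\phi$ is $\delta^{-\kappa/2}$-Lipschitz;*
3. *$a+\phi(F_ax)-\phi(x)=\rho_\nu$ at every step $(x,a)$ of the periodic trajectory of $O_\nu$.*

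*Proof.* Fix an integer $J$ such that $\alpha=1+D/J$ satisfies $1/(\alpha^J-1)<\kappa$. Put $P'=P-\lceil\sqrt P\rceil$ and, for $1\le j\le J$,

$$n_j=\lceil P\alpha^{j-1}\rceil,\qquad k_j=P'(n_1+\dots+n_j),\qquad H_j=P(Jn_j+1).$$

Also put $k_0=H_0=0$, $K=k_J$ and $R=Jn_1\cdots n_J$.

*Step 1: the sequences.* Count a one as $+1$ and a zero as $-1$. A *packet* is a word of length $P$ whose sum is zero and whose nonempty proper prefixes have positive sums. The number of packets is a Catalan number, at least $2^{P-1}/P^2$. For large $P$ we can therefore fix an injective encoding, by packets, of $P'$ data bits together with a header taking $2RK=P^{O(1)}$ values.

Write an integer $1\le i<2^K$ with $K$ bits, most significant first. Cut this string into consecutive *layers* $1,\dots,J$, where layer $j$ consists of $n_j$ *chunks* of $P'$ bits. Let $v(i)$ be the number of trailing zeros of $i$.

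For $\nu\in\{1,2\}$, *frame* $i$ consists of $R$ packets, in slots $0,\dots,R-1$. The packet in slot $\sigma=Jy+j-1$ carries chunk $y\bmod n_j$ of layer $j$ of $i$, with header $(\nu,\sigma,v(i))$. One period of $O_\nu$ consists of frames $1,\dots,2^K-\nu$, followed by the *marker* $1^P$. Call these packets and the marker *cells*.

A period has $M_\nu=(2^K-\nu)R+1$ cells. Thus

$$\rho_\nu=\frac12+\frac1{2M_\nu},\qquad \delta=\frac R{2M_1M_2}=2^{-2K(1+o(1))}. \tag{11}$$

At the position $t$ symbols into a period, where $0\le t<PM_\nu$, define $\phi=\sum_{s=1}^t(\rho_\nu-a_s)$. The sum over a whole period is zero, so property 3 holds at every position. Both $t(\rho_\nu-1/2)$ and $\sum_{s\le t}(a_s-1/2)$ lie in $[0,P/2]$, so $|\phi|\le P/2$.

*Step 2: decoding.* Take two positions, each in either sequence, whose histories agree in the last $H_j$ symbols. We claim that their values $\phi,\phi'$ satisfy

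$$|\phi-\phi'|\le P2^{-k_j}, \tag{12}$$

and that the positions coincide if $j=J$. This is clear for $j=0$, so let $j\ge1$.

A subword of length $P$ can be a packet only if it is a cell. If it starts strictly inside a packet cell, it has a prefix with negative sum. If it starts in the marker, its total sum is positive.

The common suffix contains the last $Jn_j\ge2$ complete cells of the first history, at least one of which is a packet. The cell boundaries of the two histories therefore agree, and that packet's header shows that they have the same $\nu$. If one of these cells is the marker, the positions coincide.

Otherwise, let the last complete cells belong to frames $i$ and $i'$. Their headers give the same slot and $v(i)=v(i')$. The last $Jn_j$ packets carry every chunk position of layers $1,\dots,j$, because $n_1\le\dots\le n_j$ and each of these numbers divides $R/J$.

In the first history, each of these packets belongs to frame $i$ or $i-1$, and the slots determine which. The bits of $i-1$ are those of $i$ with the last $v(i)+1$ bits flipped. Hence the common suffix determines the first $k_j$ bits of $i$, and they equal those of $i'$. So $|i-i'|<2^{K-k_j}$, and the positions coincide if $j=J$. Since packets are balanced and the incomplete final cells agree,

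$$|\phi-\phi'|=\frac{|i-i'|\,RP}{2M_\nu}\le P2^{-k_j}.$$

*Step 3: the Lipschitz constant.* For distinct positions, the longest common suffix has length in $[H_j,H_{j+1})$ for some $j<J$. By (10) and (12), $\phi$ is a well-defined function of the state on the two trajectories, with Lipschitz constant at most

$$\Lambda=c_\lambda^{-1}P\max_{0\le j<J}2^{-k_j}\lambda^{-H_{j+1}}.$$

Using $\ln2=D\ell$ and $\alpha-1=D/J$, we have

$$\ell H_{j+1}=\ell JP^2\alpha^j+o(P^2),\qquad k_j\ln2=\ell JP^2(\alpha^j-1)+o(P^2).$$

Hence $\ln\Lambda\sim\ell JP^2$, while (11) gives $\ln(1/\delta)\sim2\ell JP^2(\alpha^J-1)$. This proves property 1 and shows that $\Lambda\le\delta^{-\kappa/2}$ for large $P$.

Extend $\phi$ to $\mathcal X$ by $x\mapsto\min_y\{\phi(y)+\Lambda\|x-y\|\}$, where $y$ ranges over the two trajectories. Truncating to $[-P,P]$ gives property 2. ∎

**Theorem 2.** *Let $m=2$, $\gamma>0$, $\varepsilon>0$ and $b=3/8$, with the dynamics above. For every large $T$ there are 1-Lipschitz functions $g_0,g_1:\mathcal X\to[0,1]$, an initial state, and two consumption laws on $\{1/2,1\}$ such that every policy has regret at least $T^{\gamma-\varepsilon}$ under one of the two laws.*

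*Proof.* Choose $\kappa\in(\kappa^*,2)$ and $\eta\in(0,1)$ with $(1-\eta)(1/2-\kappa/4)>\gamma-\varepsilon$. In Proposition 5, take the largest even $P$ with $\delta^{-2}\le T^{1-\eta}$. Property 1 gives $\delta^{-2}=T^{1-\eta-o(1)}$. Put $\omega=\delta^{\kappa/2}/4$ and

$$\psi(x,a)=a+\phi(F_ax)-\phi(x),\qquad G(y)=\min\{2y,\ y+\rho_1,\ \rho_1+\rho_2\},$$

$$g_a(x)=\tfrac12+\omega\,G(\psi(x,a)).$$

By property 2, the $g_a$ are 1-Lipschitz and take values in $[0,1]$ for large $T$. Let rewards have independent standard Gaussian noise, and start on the trajectory of $O_1$. Along any path, the sum of $\psi_t=\psi(x_t,a_t)$ is within $2\ln(1/\delta)$ of the number of costly pulls. Note that $\omega\ln(1/\delta)\to0$.

Let the two laws have means $\mu_1=b/(\rho_1-\delta)$ and $\mu_2=b/(\rho_2+\delta)$. Both tend to $3/4$, and they differ by $O(\delta)$. Define

$$Z_1=T/2+2\omega B/\mu_1,\qquad \Delta_{1,t}=2\psi_t-G(\psi_t)\ge(\psi_t-\rho_1)^+,$$

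$$Z_2=T/2+\omega T(\rho_1+\rho_2),\qquad \Delta_{2,t}=\rho_1+\rho_2-G(\psi_t)\ge(\rho_2-\psi_t)^+.$$

*Step 1: an arbitrary policy.* Extend its path to length $T$ by keeping the terminating pull and then playing arm 0. This can only increase its earnings. Under law 1, Wald's identity bounds the expected number of costly pulls by $(B+1)/\mu_1$. It follows that, under either law $\nu$, the policy's expected reward is at most

$$Z_\nu-\omega\sum_{t\le T}\mathbb E_\nu\Delta_{\nu,t}+C. \tag{13}$$

*Step 2: the oracle.* Under law 2, play $O_2$ throughout. Its expected consumption is at most $B-c\delta T$. By Lemma 1, the budget is exceeded with probability at most $2\exp(-cT^\eta)$. Property 3, together with the bound $U$ on the effect of the starting state, gives $\mathrm{OPT}\ge Z_2-C$.

Under law 1, follow $O_1$ until the remaining budget is below 1, and then play arm 0. Following $O_1$ for all $T$ rounds would have expected consumption at least $B+c\delta T$. So the remaining budget falls below 1 except with probability $2\exp(-cT^\eta)$. By Wald's identity, the expected number of costly pulls is at least $(B-2)/\mu_1$.

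Before the switch, $\Delta_{1,t}=0$. After it, $\omega\Delta_{1,t}\le2\|x_t\|$ because $\psi(0,0)=0$, and $\|x_t\|$ decays geometrically. Thus $\mathrm{OPT}\ge Z_1-C$.

*Step 3: indistinguishability.* One consumption variable has Kullback–Leibler divergence $O(\delta^2)$ between the two laws. By Pinsker's inequality, the laws of the first $n=\lfloor c\delta^{-2}\rfloor\le T$ variables are within total variation distance $1/2$ when $c$ is small. For $t\le n$, the variable $\psi_t$ depends only on these and on independent randomness with the same law in both cases. Splitting at the midpoint of $[\rho_1,\rho_2]$ gives

$$\mathbb E_1\Delta_{1,t}+\mathbb E_2\Delta_{2,t}\ge\frac\delta2\Big[\mathbb P_1\big(\psi_t\ge\rho_1+\tfrac\delta2\big)+\mathbb P_2\big(\psi_t<\rho_1+\tfrac\delta2\big)\Big]\ge\frac\delta4.$$

By (13) and Step 2, the two regrets sum to at least

$$\omega n\delta/4-C=T^{(1-\eta)(1/2-\kappa/4)-o(1)},$$

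which exceeds $2T^{\gamma-\varepsilon}$ for large $T$. ∎

**Remark 3.** For two arms, Theorems 1 and 2 identify the minimax regret exponent as $\max\{\gamma,0\}$. Table I evaluates it at the threshold and at the three contraction factors that appear in the experiments of [3].

*Table I. Minimax regret exponent for two arms*

| $\lambda$ | $\le2^{-1/\ln(3/2)}$ | 0.2 | 0.5 | 0.7 |
|---|---|---|---|---|
| Exponent | 0 | 0.036 | 0.355 | 0.458 |

**Remark 4.** The rewards above can be defined for any $\lambda$ and any $\kappa>\kappa^*$. Telescoping $\psi$ against the three affine pieces of $G$ gives $V\le\frac12+\omega G$. The sequences $0^\infty$, $O_1$ and $O_2$ give equality at $0$, $\rho_1$ and $\rho_2$. By concavity, the slope of $V$ drops by $\omega=M_1^{-\kappa+o(1)}$ at $\rho_1$, whose reduced denominator is $M_1$ or $2M_1$. So for two arms, the exponent $\kappa^*$ in Proposition 2 cannot be increased at any $\lambda$.

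## VI. CONCLUSION

We studied the cost of learning one consumption law when arms habituate and recover. Contraction alone confines large changes in the shadow price to simple fractions. Rounding toward those fractions gives regret polynomially below $\sqrt T$ for every contraction factor, and $O(\log\log T)$ when $\lambda<m^{-1/\ln(3/2)}$. For two arms the regret exponent is optimal.

We have not shown that the exponent is optimal for $m\ge3$, or that $\log\log T$ is necessary below the threshold. The hard reward functions depend on $T$ and are only required to be Lipschitz, so monotone or smooth rewards may allow faster rates. The case of several resources also remains open.
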